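# Signed Averaging Gives Linear Learning Convergence of Generalized Fuzzy CMAC on Cycles of Unknown Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Baldwin and Martin asked how the learning rule of a generalized fuzzy CMAC can be revised so that it converges linearly to the least square error. We keep their update, let its positive learning rate fall by a factor of four, and accumulate one signed average of the weights. No sample indices or epoch markers are used. On every periodic stream this gives linear convergence with two registers per weight, provided that bounds on the period and the conditioning are known. With three registers, nothing needs to be known. The linear rate extends to periodic analytic nonlinear updates, if the learning rate is small and learning starts in a ball on which the mean update is strongly attracting. Under the same attraction condition, on analytic quasi-periodic streams of Diophantine exponent τ, suitable parameters give error $C\exp(-cn^{1/(\tau+1)})$ after $n$ samples. If τ exceeds the number of frequencies and the Diophantine constant is small, this exponent is optimal among rules that are linear in the targets and do not know the frequencies.

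**Key words.** Fuzzy CMAC, learning rule, linear convergence, stochastic approximation, extrapolation.

The CMAC of Albus [1] learns while a machine moves. Each sample corrects a few cells and is then discarded. Wang, Baldwin and Martin [2] studied a generalized fuzzy CMAC trained on a repeated cycle of samples. They showed that its weights approach a limit cycle, and that this cycle approaches the least-squares solution as the learning rate vanishes (compare [3]). They closed by asking for a rule that converges linearly.

A controller often does not know where a cycle begins or how long it is. If its motion is incommensurate with the sampling clock, there is no cycle at all. Earlier work offers the following.

(1) Decreasing learning rates give polynomial error bounds [4,5].

(2) Variance reduction and extended Kaczmarz methods converge linearly [6–8], but they use sample indices, full passes, or columns of the data matrix. On an exactly periodic stream one could first search for the period. On a quasi-periodic stream this is impossible. Accumulating the normal equations avoids the difficulty, at a memory cost quadratic in the number of weights.

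(3) For stochastic approximation driven by quasi-periodic signals, Lauand and Meyn [9] combine Polyak–Ruppert averaging [10] with designed frequencies. They obtain error $O(n^{-2+\eta})$ for every $\eta>0$, the best rate we know of in that literature.

(4) Richardson extrapolation removes a fixed number of bias terms, either across learning rates [11,12] or along the iterations [13]. Across learning rates, each further term costs another copy of the weights.

(5) Weighted Birkhoff averages compute the mean of a fixed smooth quasi-periodic signal very quickly [14,15]. Freezing the weights and computing such an average for each gradient step costs an extra factor $\log(1/\text{error})$. In the settings below, this gives $\exp(-c\sqrt n)$ and $\exp(-cn^{1/(\tau+2)})$.

We show that one run of the ordinary rule and one accumulator can remove an unbounded number of bias terms. On a periodic stream, that number is proportional to the length of the run. Theorem 5 is the central estimate. Theorems 6–8 give linear convergence on cycles and answer the question of [2]. Theorems 9 and 11 give upper bounds on Diophantine streams and matching exponents in the lower bound for linear rules.

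Two ingredients are classical: extrapolation in $1/t$ [16], and truncation of an averaging series at high order [17,18]. The exponent $1/(\tau+1)$ is familiar from the latter.

## 1 Generalized Fuzzy CMAC and Its Revised Learning Rule

Let $w_t\in\mathbb R^d$ be the vector of normalized firing strengths of the cells selected at time $t$. The network output is $w_t^{\mathsf T}v$, and the target is $Y_t$. The membership functions and the &-operation enter only through $w_t$. Put

$$F_t(v)=w_t\,(w_t^{\mathsf T}v-Y_t).\tag{1}$$

The rule of [2] is $v_{t+1}=v_t-\alpha F_t(v_t)$. We shall also allow nonlinear $F_t$. The symbol $|\cdot|$ denotes the Euclidean norm, or the associated operator norm.

**Definition 1.** Fix $\gamma>0$ and positive integers $\ell,J$, and let $T=J\ell$. A *block* labels its $3T$ consecutive samples by $t=T,\dots,4T-1$ and performs

$$v_{t+1}=v_t-\alpha_t\big(F_t(v_t)+\Delta_t\big),\qquad \alpha_t=\gamma T/t .\tag{2}$$

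Here $\Delta_t$ is an arbitrary perturbation with $|\Delta_t|\le\Delta$. We take $\Delta=0$ in statements that do not mention it. The output of the block is $z=\sum_t\rho_tv_t$, where $\rho_t=t^Jq_t$ and

$$Q(x)=\sum_tq_tx^t=x^{2T}\,\frac{(x^\ell-1)^J}{J!\,\ell^J}\left(\frac{1+x+\dots+x^{\ell-1}}{\ell}\right)^{J}.\tag{3}$$

Thus $\gamma/4\le\alpha_t\le\gamma$, and $\rho_t$ vanishes outside $[2T,4T]$.

**Theorem 1.** The coefficients $\rho_t$ have the following properties.

(a) $\sum_t\rho_t=1$, and $\sum_t\rho_tt^{-p}=0$ for $1\le p\le J$.

(b) $\sum_t|\rho_t|\le22^J$.

(c) For $0\le p\le J$ and $0<|\theta|\le\pi$,
$$\Big|\sum_t\rho_t(T/t)^pe^{i\theta t}\Big|\le\Big(\frac{560}{\ell|\theta|}\Big)^J .$$

*Proof.* Substitute the unit shift operator for $x$ in (3). The middle factor maps a polynomial of degree at most $J$ to its coefficient of $t^J$. The other two factors preserve constants. Applying this to $t^{J-p}$ proves (a).

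The last factor has nonnegative coefficients with sum one. Hence
$$\sum_t|\rho_t|\le\frac{(4T)^J2^J}{J!\,\ell^J}\le(8e)^J\le 22^J.$$
This proves (b), and also (c) when $\ell|\theta|<15$.

Suppose $\ell|\theta|\ge15$. The sum in (c) is $T^p$ times the derivative of order $J-p$ of $Q(e^{i\theta+\zeta})$ at $\zeta=0$. For $|\zeta|=1/\ell$ and $x=e^{i\theta+\zeta}$,
$$|x^{2T}|\le e^{2J},\qquad |x^\ell-1|\le e+1,\qquad |x-1|\ge\frac{2|\theta|}{\pi}-\frac2\ell\ge\frac{|\theta|}2 .$$
Therefore $|Q(x)|\le205^J/(J!\,\ell^{2J}|\theta|^J)$. Cauchy's estimate bounds the sum by
$$\frac{J^p(J-p)!}{J!}\Big(\frac{205}{\ell|\theta|}\Big)^J\le\Big(\frac{205e}{\ell|\theta|}\Big)^J.$$
Since $205e<560$, (c) follows. ∎

**Remark 1.** By (a),
$$z=v_T+\sum_{t=T}^{4T-1}\Gamma_t(v_{t+1}-v_t),\qquad \Gamma_t=\sum_{s>t}\rho_s .$$
So each cell needs one additional register, which receives the ordinary correction multiplied by $\Gamma_t$. Inactive cells are not touched. The scalars $\Gamma_t$ are shared by all cells and do not depend on the data. We count samples and registers per weight, and not the cost of generating these scalars.

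## 2 Condition of Learning Convergence on a General Stream

In this section we prove one error bound for periodic and quasi-periodic streams together. We construct an approximate solution of (2) that is a polynomial in $\alpha_t$, show that the true weights follow it, and then apply Theorem 1.

**Definition 2.** Let $\Lambda$ be a countable subgroup of $\mathbb R/2\pi\mathbb Z$, with elements represented in $(-\pi,\pi]$. Let $\nu:\Lambda\to[1,\infty)$ be even, with $\nu(0)=1$ and $\nu(\theta+\theta')\le\nu(\theta)\nu(\theta')$. A *signal* is a sequence
$$u(t)=\sum_{\theta\in\Lambda}\hat u(\theta)e^{i\theta t}\quad\text{with}\quad \|u\|=\sum_\theta|\hat u(\theta)|\,\nu(\theta)<\infty .$$
Its mean is $\bar u=\hat u(0)$. For $0<\delta\le1$, its *slow part* consists of the terms with $0<|\theta|<\delta$. Put
$$\varepsilon(\delta)=\sup\{1/\nu(\theta):\theta\in\Lambda,\ 0<|\theta|<\delta\},$$
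with $\varepsilon(\delta)=0$ if there is no such $\theta$.

The coefficients may be scalars, vectors or multilinear maps on $\mathbb C^d$. The norm is submultiplicative, is invariant under time shifts, and dominates $\sup_t|u(t)|$. The slow part is bounded at every time by $\varepsilon(\delta)\|u\|$.

**Definition 3.** A stream $F_t$ is *regular* at $v^*$ if there are $R,\mu>0$, $r_0\in(0,R]$ and a positive integer $n_0$ with the following properties.

(a) For $|u|\le r_0$,
$$F_t(v^*+u)=\sum_{m\ge0}F_t^{(m)}[u,\dots,u].$$
Here $F^{(m)}$ is a signal of real $m$-linear maps, $\overline{F^{(0)}}=0$, and $\|F^{(m)}\|\le M_m$ with $\sum M_mr_0^m<\infty$.

(b) On the ball $|v-v^*|\le2R$, each $F_t$ is $C^2$, with first and second derivatives bounded uniformly in $t$.

(c) For all $t$ and all $|e|\le2R$,
$$\sum_{s=t}^{t+n_0-1}\langle F_s(v^*+e)-F_s(v^*),e\rangle\ge n_0\mu|e|^2 .$$

**Remark 2.** The update (1) is regular whenever $w$ and $Y$ are signals. We work in $v_T+V$, where $V=\operatorname{span}\{w_t\}$. The point $v^*$ is the minimizer of the mean square error nearest to $v_T$. By Parseval's identity, $\overline{ww^{\mathsf T}}$ is positive definite on $V$. Condition (c) follows because long moving averages of a signal converge uniformly to its mean.

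**Remark 3.** Suppose that $F_t$ is periodic in $t$ and real analytic in $v$ near the ball in (b). Suppose also that its mean is strongly attracting on that ball:
$$\langle\bar F(v),v-v^*\rangle\ge2\mu|v-v^*|^2 .$$
Then the stream is regular with $\nu=1$.

The same holds for $F_t(v)=F(v,t\omega)$, where $F$ is jointly real analytic, its second argument lies in $\mathbb R^r/\mathbb Z^r$, and $1,\omega_1,\dots,\omega_r$ are rationally independent. In this case $\nu(2\pi k\cdot\omega)=e^{a|k|_1}$ for a small $a>0$. Cauchy's estimates give (a), and uniform equidistribution applied to $\partial_vF$ gives (c).

For gradients of analytic losses, this covers any ball if the mean loss is strongly convex. It also covers a small ball around any nondegenerate local minimum.

Throughout this section the stream is regular. The constants $C,K,K_1,c_0$ depend only on the bounds in Definition 3. **They do not depend on $\gamma,\ell,J,\delta$ or $\Delta$.** We assume $\gamma\ell\ge2/\mu$ and put $h=1/(\gamma T)$, so that
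$$\alpha_{t+1}=\frac{\alpha_t}{1+h\alpha_t},\qquad Jh\le\mu/2 .\tag{4}$$

Let $A=\overline{F^{(1)}}$. Condition (c) implies $\langle Ae,e\rangle\ge\mu|e|^2$. Hence $|(A-phI)^{-1}|\le2/\mu$ for $p\le J$.

For signals $u_1,\dots,u_J$ define
$$U(\alpha,t)=\sum_{p=1}^Ju_p(t)\alpha^p,$$
$$D(\alpha,t)=U\Big(\frac{\alpha}{1+h\alpha},t+1\Big)-U(\alpha,t)+\alpha F_t\big(v^*+U(\alpha,t)\big).\tag{5}$$
By (4), $D(\alpha_t,t)$ is the defect of $v^*+U(\alpha_t,t)$ in the unperturbed rule (2).

For $1\le p\le J$, the coefficient of $\alpha^p$ in $D$ is $u_p(t+1)-u_p(t)+f_p(t)$, where
$$f_1=F^{(0)},\qquad f_{p+1}(t)=F_t^{(1)}u_p(t)-ph\,u_p(t+1)+g_p(t),\tag{6}$$
$$g_p(t)=\sum_{j<p}\binom{p}{p+1-j}(-h)^{p+1-j}u_j(t+1)+\sum_{m\ge2}\ \sum_{j_1+\dots+j_m=p}F_t^{(m)}[u_{j_1}(t),\dots,u_{j_m}(t)].\tag{7}$$
All indices $j,j_1,\dots,j_m$ are positive, so $g_p$ involves only $u_1,\dots,u_{p-1}$.

Choose $u_p=\tilde u_p+\bar u_p$ successively by
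$$\tilde u_p(t)=-\sum_{|\theta|\ge\delta}\frac{\hat f_p(\theta)}{e^{i\theta}-1}e^{i\theta t},\qquad (A-phI)\bar u_p=-\overline{F^{(1)}\tilde u_p}-\bar g_p .\tag{8}$$
These signals are real. We have $\bar f_1=0$ by assumption, and the second equation makes $\bar f_{p+1}=0$. The first equation therefore leaves exactly the slow part of $f_p$ as the coefficient of $\alpha^p$ in $D$.

**Theorem 2.** There is $K$ such that, for $1\le p\le J$,
$$\|u_p\|\le(K/\delta)^p,\qquad \|f_p\|\le\delta\,(K/\delta)^p .$$

*Proof.* Put $\xi_p=\delta^p\|u_p\|$, $\varphi_p=\delta^{p-1}\|f_p\|$ and $\psi_p=\delta^p\|g_p\|$. In (8) we have $|e^{i\theta}-1|\ge\delta/2$. By (4), $\binom pl h^l\le\mu^l$. Thus (6)–(8) give
$$\psi_p\le\sum_{j<p}\mu^{p+1-j}\xi_j+\sum_{m\ge2}M_m\sum_{j_1+\dots+j_m=p}\xi_{j_1}\cdots\xi_{j_m},$$
$$\varphi_1\le M_0,\qquad \varphi_{p+1}\le(M_1+\mu)\xi_p+\psi_p,\qquad \xi_p\le\Big(2+\frac{4M_1}\mu\Big)\varphi_p+\frac2\mu\psi_p .$$
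Replacing the inequalities by equalities defines majorants for all $p\ge1$. Their generating series in a variable $s$ satisfy
$$\psi=\frac{\mu^2s}{1-\mu s}\xi+\sum_{m\ge2}M_m\xi^m,\qquad \varphi=s\big(M_0+(M_1+\mu)\xi+\psi\big),$$
$$\xi=\Big(2+\frac{4M_1}\mu\Big)\varphi+\frac2\mu\psi .$$
Elimination gives $\xi=\Psi(s,\xi)$, where $\Psi$ is analytic near the origin and $\Psi(0,0)=\partial_\xi\Psi(0,0)=0$. By the implicit function theorem, all three series have a positive radius of convergence. They depend only on $\mu$ and the $M_m$, which proves the claim. ∎

**Theorem 3.** There is $K_1$ such that, for $0<\alpha\le\delta/(2K_1)$ and all $t$,
$$|U(\alpha,t)|\le2K\alpha/\delta,\qquad |D(\alpha,t)|\le C\alpha\big[\varepsilon(\delta)+(K_1\alpha/\delta)^J\big].$$

*Proof.* Take $K_1=\max(8K,\mu,2K/r_0)$ and $\alpha_*=\delta/K_1$. For complex $|\alpha|\le4\alpha_*$, Theorem 2 gives $|U|\le2K|\alpha|/\delta\le1$. Consequently $|\partial_\alpha U|\le1/(2\alpha_*)$ for $|\alpha|\le2\alpha_*$, and $|U|\le r_0$ for $|\alpha|\le\alpha_*$.

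Let $|\alpha|\le\alpha_*$ and $\alpha'=\alpha/(1+h\alpha)$. Then $|\alpha'|\le2\alpha_*$ and $|\alpha'-\alpha|\le\mu\alpha_*^2$. Also, by (8),
$$|U(\alpha,t+1)-U(\alpha,t)|\le\sum_p\|f_p\|\alpha_*^p\le\delta .$$
Hence $D$ is analytic on this disc and satisfies
$$|D|\le\mu\alpha_*/2+\delta+\alpha_*\sum_m M_mr_0^m\le C\alpha_* .$$

Now let $0<\alpha\le\alpha_*/2$. By Cauchy's estimates, the terms of degree greater than $J$ contribute at most $C\alpha(\alpha/\alpha_*)^J$. The remaining coefficients are slow parts, and they contribute at most
$$\varepsilon(\delta)\sum_{p\le J}\|f_p\|\alpha^p\le2K\alpha\,\varepsilon(\delta).\qquad∎$$

**Theorem 4.** There is $c_0>0$ with the following property. Suppose that
$$|v_T-v^*|\le R,\qquad \gamma\ell\ge2/\mu,\qquad \gamma/\delta+\varepsilon(\delta)+\Delta\le c_0 .\tag{9}$$
Put $e_t=v_t-v^*-U(\alpha_t,t)$ and $\eta=(K_1\gamma/\delta)^J+\varepsilon(\delta)+\Delta$. Then
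$$|e_t|\le C\big(e^{-\mu\gamma(t-T)/8}+\eta\big)\qquad(T\le t\le4T).$$

*Proof.* Write $v'_t=v^*+U(\alpha_t,t)$. By Theorem 3,
$$e_{t+1}=e_t-\alpha_t\big[F_t(v'_t+e_t)-F_t(v'_t)\big]+O(\gamma\eta).$$
For small $c_0$ we have $\gamma\le c_0$, $\eta\le Cc_0$ and $|v'_t-v^*|\le2Kc_0\le R/4$. In particular $|e_T|\le5R/4$.

Suppose $|e_t|\le5R/4$, and consider the next $n_0$ steps. By condition (b) and induction on $s$,
$$|e_s-e_t|\le C\gamma(|e_t|+\eta),\qquad |e_s|\le3R/2,$$
provided $c_0$ is small. So all points involved remain in the ball of condition (b). The bounds on the derivatives give
$$F_s(v'_s+e_s)-F_s(v'_s)=F_s(v^*+e_t)-F_s(v^*)+O(c_0|e_t|+\gamma\eta).$$
Moreover $|\alpha_s-\alpha_t|\le C\gamma^2$ by (4). Therefore
$$e_{t+n_0}=e_t-\alpha_tG+O(\gamma c_0|e_t|+\gamma\eta),\qquad G=\sum_{s=t}^{t+n_0-1}\big[F_s(v^*+e_t)-F_s(v^*)\big].$$
Here $\langle G,e_t\rangle\ge n_0\mu|e_t|^2$ and $|G|\le C|e_t|$. Thus $|e_t-\alpha_tG|\le(1-\alpha_tn_0\mu+C\gamma^2)|e_t|$. Since $\alpha_t\ge\gamma/4$, a small enough $c_0$ yields
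$$|e_{t+n_0}|\le(1-\gamma n_0\mu/8)|e_t|+C\gamma\eta .$$
For small $c_0$ the right side is again at most $5R/4$. Iterating, and using the bound on $|e_s-e_t|$ at intermediate times, completes the proof. ∎

We can now prove the central estimate.

**Theorem 5.** On a regular stream, under conditions (9), the output of a block satisfies
$$|z-v^*|\le C\,22^J\Big[(C\gamma/\delta)^J+e^{-\mu\gamma\ell J/8}+\varepsilon(\delta)+\Delta\Big].\tag{10}$$

*Proof.* Theorem 1(a) preserves $v^*$ and removes every mean $\bar u_p$ exactly. Hence
$$z-v^*=\sum_t\rho_te_t+\sum_{p=1}^J\gamma^p\sum_{|\theta|\ge\delta}\hat u_p(\theta)\sum_t\rho_t(T/t)^pe^{i\theta t}.\tag{11}$$
The first sum involves only $t\ge2T$, and it is bounded by Theorems 1(b) and 4. By Theorems 1(c) and 2, the second sum is at most
$$\Big(\frac{560}{\ell\delta}\Big)^J\sum_{p\ge1}(K\gamma/\delta)^p\le\Big(\frac{280\mu\gamma}{\delta}\Big)^J .$$
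Together these give (10). ∎

## 3 Proof of Linear Convergence to Least Square Error

In this section the stream has a period $P$, which the rule does not know. We take $\Lambda=(2\pi/P)\mathbb Z$ modulo $2\pi$, $\nu=1$ and $\delta=1/P$. There are no slow frequencies, so $\varepsilon(\delta)=0$.

**Theorem 6.** For every regular periodic stream there are $\gamma_0,\Delta_0,C>0$ with the following property. If $|v_T-v^*|\le R$, $\gamma\le\gamma_0$, $\gamma\ell\ge32/\mu$ and $\Delta\le\Delta_0$, then for every $J$,
$$|z-v^*|\le C\big(2^{-J}+22^J\Delta\big).$$

*Proof.* Choose $\gamma_0$ and $\Delta_0$ so that (9) holds and $22C\gamma_0/\delta\le1/2$ in (10). Then use $22e^{-4}<1/2$. ∎

A block uses $3\ell J$ samples, and $\ell$ does not depend on $J$. So for $\Delta=0$ the error is exponentially small in the number of samples. This includes the nonlinear updates of Remark 3. For the CMAC update, all constants can be made explicit.

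**Theorem 7.** Consider (1) on a stream of period $P\le N$, with $|w_t|^2\le L$. Let $0<\mu\le L$ be a lower bound on the nonzero eigenvalues of $\overline{ww^{\mathsf T}}$, and let $\kappa=L/\mu$. Let $v^*$ be the least-squares solution nearest to $v_T$, and let $\sigma^2$ be the mean of $|F_t(v^*)|^2$. If
$$\gamma\le\frac1{900NL},\qquad \gamma\ell\ge\frac{128}{\mu},$$
then for every $v_T$ and every $J$,
$$|z-v^*|\le2^{-J}\Big(2|v_T-v^*|+800\,(N\kappa)^{3/2}\sigma/L\Big).$$

With the largest permitted $\gamma$ and the smallest permitted $\ell$, each halving of this bound costs $O(N\kappa)$ samples. When $N$ is comparable to $P$, this is the order of the standard bound for batch gradient descent with step $1/L$ and known period.

*Proof.* Work in $V=\operatorname{span}\{w_t\}$, and use the construction (6)–(8). Now $F^{(m)}=0$ for $m\ge2$. Write $|u|_2$ for the root mean square over one period, and put
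$$x_p=|\tilde u_p|_2+|w^{\mathsf T}\bar u_p|_2/\sqrt L,\qquad s_p=\sum_{j<p}\mu^{p-j}x_j .$$
Since $|w^{\mathsf T}\bar u_p|_2\ge\sqrt\mu\,|\bar u_p|$, we have
$$|u_p|_2\le\sqrt\kappa\,x_p,\qquad |ww^{\mathsf T}u_p|_2\le Lx_p,\qquad |g_p|_2\le\sqrt{\mu L}\,s_p .$$

Take the inner product of the second equation of (8) with $\bar u_p$. Using $ph\le\mu/2$, we obtain
$$|w^{\mathsf T}\bar u_p|_2\le2\sqrt L\,\big(|\tilde u_p|_2+s_p\big).$$
Every nonzero frequency has $|e^{i\theta}-1|\ge4/N$, so $|\tilde u_p|_2\le(N/4)|f_p|_2$. Hence
$$x_p\le N|f_p|_2+2s_p,\qquad |f_{p+1}|_2\le2L(x_p+s_p),\qquad s_{p+1}=\mu(x_p+s_p).$$
It follows that $x_p+s_p\le N\sigma(5NL)^{p-1}$. By the Cauchy–Schwarz inequality,
$$\|u_p\|\le\sqrt N\,|u_p|_2\le\Sigma\,(5NL)^p,\qquad \Sigma=\frac{\sqrt{N\kappa}\,\sigma}{5L}.$$

Thus $|U|\le\Sigma$ for complex $|\alpha|\le1/(10NL)$. Since $|F_t(v^*)|\le\sqrt N\sigma\le5L\Sigma$, formula (5) gives $|D|\le3\Sigma$ for $|\alpha|\le1/(20NL)$. There are no slow parts, so $D$ vanishes to order $J+1$ at zero. By Schwarz's lemma,
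$$|D(\alpha_t,t)|\le3\Sigma\,(20NL\gamma)^{J+1}.\tag{12}$$

The error $e_t=v_t-v^*-U(\alpha_t,t)$ lies in $V$ and satisfies
$$e_{t+1}=(I-\alpha_tw_tw_t^{\mathsf T})e_t-D(\alpha_t,t).$$
Let $y_s\in V$ solve the homogeneous equation. Then $|y_{s+1}|^2\le|y_s|^2-\alpha_s(w_s^{\mathsf T}y_s)^2$. Put $E=\sum_{s=t}^{t+P-1}(w_s^{\mathsf T}y_s)^2$. During this period $|y_s-y_t|\le\gamma\sqrt{NLE}$, and so
$$\sqrt{P\mu}\,|y_t|\le\Big(\sum_{s=t}^{t+P-1}(w_s^{\mathsf T}y_t)^2\Big)^{1/2}\le(1+\gamma NL)\sqrt E\le2\sqrt E .$$
Therefore $|y_{t+P}|^2\le(1-\gamma P\mu/16)|y_t|^2$. A product of $m$ consecutive homogeneous steps thus has norm at most $2e^{-\gamma\mu m/32}$ on $V$. The sum of these bounds over $m\ge0$ is at most $66/(\gamma\mu)$.

With (12), this gives, for $2T\le t\le4T$,
$$|e_t|\le2e^{-4J}\big(|v_T-v^*|+\Sigma\big)+3960\,N\kappa\Sigma\cdot45^{-J}.$$
The first sum in (11) is at most $22^J$ times this bound. The second is at most $\Sigma\,(560N/\ell)^J\le2^{-J}\Sigma$. Adding them proves the theorem. ∎

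We next remove all prior knowledge of the stream.

**Definition 4.** The *universal rule* proceeds in rounds $m=1,2,\dots$. In round $m$, it does the following for each $i\ge1$ with $8^i\le2^m$.

(a) Starting from zero weights, run a block with $\gamma=2^{-i}$, $\ell=4^i$ and $J=\lfloor2^m/8^i\rfloor$. Call its output $z$.

(b) Clear the register $v$. Over the next $T+1$ samples, use it to accumulate
$$\widehat G(z)=2^{-T}\sum_{s=0}^T\binom TsF_{4T+s}(z).$$

(c) Give $z$ the score $|\widehat G(z)|+2^{-J}$. If this is the lowest score so far, copy $z$ to the output register.

The rule uses three registers per weight: $v$, $z$ and the output.

**Theorem 8.** Consider any generalized fuzzy CMAC and any periodic training stream. Let $v^*$ be the least-squares solution of minimum norm. There are $C,c>0$, depending on the stream, such that the output $z_n$ of the universal rule after $n$ samples satisfies
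$$|z_n-v^*|\le Ce^{-cn}\qquad\text{for all }n.$$

*Proof.* Every candidate $z$ lies in $V$. The binomial average multiplies the amplitude of frequency $\theta$ by $|\cos(\theta/2)|^T$. Hence there is $\lambda\in[1/2,1)$ such that every candidate satisfies
$$|\widehat G(z)-A(z-v^*)|\le C\lambda^T(1+|z-v^*|).\tag{13}$$

Fix $i_0$ so large that $\gamma=2^{-i_0}$ and $\ell=4^{i_0}$ satisfy the conditions of Theorem 7. For large $m$ put $J_*=\lfloor2^m/8^{i_0}\rfloor$. By Theorem 7 and (13), candidate $i_0$ of round $m$ has score at most $C\lambda^{J_*}$.

Every output retained after that round has no larger score. Its own parameters therefore satisfy $2^{-J}\le C\lambda^{J_*}$, which gives $T\ge J\ge cJ_*$ for large $m$. Applying (13) to this output,
$$\mu|z-v^*|\le C\lambda^{J_*}+C\lambda^{cJ_*}(1+|z-v^*|).$$
For large $m$ the term in $|z-v^*|$ on the right can be absorbed into the left side. So $|z-v^*|\le C\exp(-c2^m)$.

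Round $m$ uses $\sum_i(4T+1)\le5\cdot2^m$ samples, so the first $m$ rounds use at most $10\cdot2^m$. This proves the claim for large $n$. Increasing $C$ covers the remaining $n$. ∎

## 4 Learning Convergence on Quasi-Periodic Streams

In this section there is no period. Let $\operatorname{dist}(x)$ denote the distance from $x$ to the nearest integer. For $0<\chi\le1$ and $\tau>0$, put
$$\mathcal D=\big\{\omega\in\mathbb R^r:\ \operatorname{dist}(k\cdot\omega)\ge\chi|k|_1^{-\tau}\text{ for all }k\in\mathbb Z^r\setminus\{0\}\big\}.$$
For $\tau>r$, almost every $\omega$ satisfies this condition with some $\chi$.

For $\omega\in\mathcal D$ we take $\Lambda=\{2\pi k\cdot\omega\}$ and $\nu(2\pi k\cdot\omega)=\Phi(|k|_1)$. We consider two kinds of smoothness:
$$\Phi(x)=e^{ax^\beta}\quad(a>0,\ 0<\beta\le1),\qquad\text{or}\qquad\Phi(x)=(1+x)^s\quad(s>0).$$
The case $\beta=1$ is the analytic case. It includes a fuzzy CMAC with Gaussian memberships, the product operation and all cells selected, when the inputs and targets are analytic functions of $t\omega$ on the torus.

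**Theorem 9.** Let $\omega\in\mathcal D$, let the stream be regular, and let $|v_T-v^*|\le R$. For every large $n$ there is a block of at most $n$ samples such that
$$|z-v^*|\le C\exp\big(-cn^{\beta/(\beta+\tau)}\big)\qquad\text{if }\Phi(x)=e^{ax^\beta},$$
$$|z-v^*|\le Cn^{-s/\tau+\eta}\qquad\text{if }\Phi(x)=(1+x)^s,$$
where $\eta>0$ is any prescribed number. The block parameters and the constants depend on $\chi,\tau,\Phi,\eta$ and the bounds in Definition 3, but not otherwise on $\omega$.

*Proof.* For large $H$ put $\delta=\chi H^{-\tau}$. Every slow frequency has $|k|_1>H$, so $\varepsilon(\delta)\le1/\Phi(H)$. For a large constant $M$ choose
$$\gamma=\delta/M,\qquad \ell=\lceil M^2/\delta\rceil,\qquad J=\big\lceil2\log\Phi(H)/\log M\big\rceil .$$
Then (9) holds. Both $C\gamma/\delta$ and $e^{-\mu\gamma\ell/8}$ are at most $M^{-1/2}$. Theorem 5 gives
$$|z-v^*|\le C\,22^J/\Phi(H)\le C\,\Phi(H)^{-1+2\log22/\log M}.$$
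The block uses at most $CH^\tau\log\Phi(H)$ samples. In the first case take $H$ of order $n^{1/(\beta+\tau)}$. In the second take $H$ of order $(n/\log n)^{1/\tau}$. A sufficiently large $M$ gives the stated bounds. ∎

For the lower bound, we show that one harmonic of a Diophantine frequency can lie almost anywhere on the circle.

**Theorem 10.** Let $\tau>r$, and let $\chi$ be sufficiently small in terms of $r$ and $\tau$. For every large prime $p$, each $x\in[0,1)$ outside a set of measure $Cp^{-\tau}$ satisfies $x\equiv p\omega_1\pmod 1$ for some $\omega\in\mathcal D$.

*Proof.* Put $B=p^{(\tau+1)/(\tau-1)}$. Discard $x$ in either of the following cases:

(a) $\operatorname{dist}(lx)<\chi(pl)^{-\tau}$ for some $l\ge1$;

(b) $\operatorname{dist}(qx)<p\chi q^{-\tau}$ for some $q>B$.

The discarded set has measure at most $C(p^{-\tau}+pB^{1-\tau})\le Cp^{-\tau}$.

For a remaining $x$, consider $y_j=(x+j)/p$ with $0\le j<p$. Call $j$ *bad* if $|qy_j-m|<\chi q^{-\tau}$ for some integers $q\ge1$ and $m$. Dividing by a common factor preserves this inequality, so we may assume $\gcd(m,q)=1$. Since (a) fails, $p$ does not divide $q$. With $m'=mp-qj$, we then have
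$$|qx-m'|<p\chi q^{-\tau},\qquad \gcd(m',q)=1 .$$
Since (b) fails, $q\le B$. The reduced fraction $m'/q$ determines $j$, because $qj\equiv-m'\pmod p$.

The fractions with $H\le q<2H$ lie within $p\chi H^{-\tau-1}$ of $x$ and are at least $1/(4H^2)$ apart. There are at most $1+8p\chi H^{1-\tau}$ of them. Summing over $H=1,2,4,\dots$, the number of bad indices is at most
$$1+\log_2B+\frac{8p\chi}{1-2^{1-\tau}}<p .$$

Choose $j$ that is not bad, and set $\omega_1=y_j$. The Diophantine condition then holds for all nonzero $k=(k_1,0,\dots,0)$. Choose the other coordinates independently and uniformly in $[0,1)$. For every other $k$, the number $k\cdot\omega$ is uniform modulo one. The probability of any violation is at most $2\chi\sum_{k\ne0}|k|_1^{-\tau}<1$. So a suitable $\omega$ exists. ∎

Consider a network with one cell, so that $w_t=1$ and $v^*=\bar Y$. Call a rule *linear* if its output after $n$ samples has the form $\lambda_*+\sum_{t=0}^{n-1}\lambda_tY_t$, with real coefficients independent of $Y$ and $\omega$. This includes our block, recursive least squares, and LMS with any predetermined rates, momentum or averaging. Memory is unrestricted.

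**Theorem 11.** Under the assumptions of Theorem 10, let $E_n$ be the worst error of a linear rule over $\omega\in\mathcal D$ and real targets with $\|Y\|\le1$. For large $n$,
$$E_n\ge c\exp\big(-Cn^{\beta/(\beta+\tau)}\big)\qquad\text{if }\Phi(x)=e^{ax^\beta},$$
$$E_n\ge c\,n^{-s/\tau}\qquad\text{if }\Phi(x)=(1+x)^s .$$

*Proof.* The class of targets is symmetric, so deleting $\lambda_*$ does not increase the worst error. Put $S(\theta)=\sum_t\lambda_t\cos t\theta$. The target $Y=1$ gives $S(0)\ge1-E_n$.

The target $Y_t=\cos(2\pi p\omega_1t)/\Phi(p)$ has norm one and mean zero. By Theorem 10, $|S(\theta)|\le E_n\Phi(p)$ outside a set of measure $Cp^{-\tau}$.

We use the trigonometric Remez inequality [19, Theorem 5.1.2]: if a real trigonometric polynomial of degree at most $n$ has absolute value at most one outside a subset of $[-\pi,\pi)$ of measure $b\le\pi/2$, then its absolute value is at most $e^{4nb}$ everywhere. It follows that
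$$1-E_n\le E_n\,\Phi(p)\exp(Cnp^{-\tau}),\qquad\text{so}\qquad E_n\ge\frac{\exp(-Cnp^{-\tau})}{2\Phi(p)} .$$
By Bertrand's postulate, we may choose a prime $p$ of order $n^{1/(\beta+\tau)}$ in the first case and of order $n^{1/\tau}$ in the second. ∎

The constants of Theorem 9 are uniform over this one-cell class when the initial weight is zero. So, under the assumptions of Theorem 10, no linear rule improves the exponents $\beta/(\beta+\tau)$ and $s/\tau$.

## 5 Conclusion

A signed average of the ordinary iterates makes a generalized fuzzy CMAC converge linearly to the least square error on cycles of unknown length. The learning rates stay positive, and within a block they are bounded below independently of the desired accuracy. The same rule applies to regular nonlinear updates. On regular Diophantine streams it attains the exponents that Theorem 11 shows to be optimal for linear rules.

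Three limitations remain. The numerical constants are large and have not been optimized. Our bound allows perturbations to be amplified by $22^J$, so it supports a high order $J$ only for nearly deterministic streams. Finally, Theorem 11 does not cover rules that know or estimate the frequencies. We leave open whether such a rule can converge linearly on analytic streams with one irrational frequency, using a bounded number of registers per weight.
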